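# LOGARITHMIC STEP SIZES FOR THE ITERATIVE APPROXIMATION OF ZEROS OF INVERSE-STRONGLY ACCRETIVE MAPPINGS IN $L^p$, $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an inverse-strongly accretive mapping that is defined on all of a real space $L^p$, $1<p<2$, and has a zero. The mapping $I-\lambda A$ need not be nonexpansive for any $\lambda>0$. We prove that the iteration $x_{n+1}=x_n-\lambda_nAx_n$ nevertheless converges weakly to a zero if the steps are nonincreasing, not summable, and $O((\log n)^{-\beta})$, where $\beta$ exceeds an explicit constant depending on $p$. The anchored iteration converges strongly if, in addition, its weights are $o(\lambda_n)$ and not summable. In $\ell_p$ and $L^p[0,1]$, both iterations can be unbounded for steps of order $(\log n)^{-\beta}$ with $0\le\beta<1-p/2$. The required decay of the steps is therefore logarithmic, although we do not determine the critical exponent.

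**Keywords:** inverse-strongly accretive mapping; strict pseudocontraction; Mann iteration; Halpern iteration; variational inequalities.

**2020 AMS Subject Classification:** 47H06, 47H09, 47J25.

## 1. Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $J$, and let $\mathcal C\subset E$ be closed and convex. The variational inequality for $A:\mathcal C\to E$ asks for $z\in\mathcal C$ with $\langle Az,J(x-z)\rangle\ge0$ for all $x\in\mathcal C$. For $\alpha>0$, the mapping $A$ is *$\alpha$-inverse-strongly accretive* if

$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in\mathcal C. \tag{1}$$

When $\mathcal C=E$, the problem is to solve $Az=0$. The two basic methods are the forward iteration

$$x_{n+1}=x_n-\lambda_nAx_n \tag{2}$$

and its anchored version of Halpern type

$$x_{n+1}=x_n-\lambda_nAx_n+\alpha_n(u-x_n). \tag{3}$$

Condition (1) says that $I-A$ is a strict pseudocontraction in the sense of Browder and Petryshyn [3], and (2) is its Mann iteration.

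Aoyama, Iiduka and Takahashi [2] proved weak convergence of a projected form of (2) in uniformly convex, 2-uniformly smooth spaces. These include $L^p$ for $p\ge2$. Marino and Xu [4] asked whether their Hilbert space theorem on the Mann iteration extends to uniformly convex spaces with a Fréchet differentiable norm, as Reich's theorem [5] for nonexpansive mappings would suggest. Partial answers such as [6, 7] require additional hypotheses. Sipoș [8] showed that the hypothesis in [7] is equivalent to 2-uniform smoothness. The forward-backward theory of Contreras and Peypouquet [9] is also set in 2-uniformly smooth spaces.

Luo and Wang [1] sought to cover $q$-uniformly smooth spaces with $q<2$, whose main examples are the spaces $L^p$, $1<p<2$. Their first step asserts that $I-\lambda A$ is nonexpansive for small $\lambda$. It uses the inequality $\|x-y\|^{q-2}\ge(\alpha\|Ax-Ay\|)^{q-2}$, which has the wrong direction when $q<2$. In $L^p$, the usual smoothness inequality [10] gives only the Lipschitz constant $1+O(\lambda^{p/(2-p)})$. This controls (2) when $\sum\lambda_n^{p/(2-p)}<\infty$. We know of no earlier valid convergence theorem for this class of mappings that permits steps decaying more slowly than every power of $n$.

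In this paper, motivated by [1, 2, 4], we show that the true requirement is logarithmic. Let $A$ be defined on all of $L^p$, $1<p<2$, satisfy (1), and have a zero.

* For nonincreasing, nonsummable steps $\lambda_n=O((\log n)^{-\beta})$ with $\beta>256/((p-1)(2-p))$, the sequence (2) converges weakly. The sequence (3) converges strongly if also $0\le\alpha_n=o(\lambda_n)$ and $\sum\alpha_n=\infty$ (Theorem 3.2).
* In $\ell_p$ and $L^p[0,1]$, both statements fail for $0\le\beta<1-p/2$ (Corollary 3.4). In particular, the Hilbert space theorem does not extend with constant steps.
* In these two spaces, for $\alpha=1$ and a small constant step $\lambda$, the worst-case number of steps before the distance to a zero doubles lies between two exponentials of powers of $1/\lambda$ (Corollary 3.4).

The proof treats the accumulated error of (2) as a Riemann sum for a line integral, and coarsens that sum in the manner of Young [11]. The cost of coarsening is controlled by convex Lyapunov functions of two points of the orbit. Their construction is motivated by Bruck's observation [12] that a nonexpansive mapping is almost affine on a segment whose length it almost preserves.

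Our convergence theorem concerns one mapping on the whole space. We do not treat a proper constraint set. Remark 3.5 shows that the exponential stability time fails for the two-operator scheme of [1].

## 2. Preliminaries

Throughout, $1<p<2$, $p'=p/(p-1)$, and $E=L^p(\mu)$ is real. Integrals without a differential are taken with respect to $\mu$. The letters $c,C$ denote positive constants that depend only on $p$ unless stated otherwise, and $\asymp$ denotes comparability up to such constants. Put

$$\gamma=\frac{(p-1)(2-p)}{128},\qquad \varphi(s)=\frac{|s|^p}{p},\qquad js=|s|^{p-2}s,\qquad \Psi(x)=\frac{\|x\|^p}{p}.$$

Scalar functions act on elements of $E$ pointwise. Replacing $A$ by $\alpha A$ reduces (1) to the case $\alpha=1$, which for $x\ne y$ reads

$$\langle Ax-Ay,j(x-y)\rangle\ge\|Ax-Ay\|^2\|x-y\|^{p-2}. \tag{4}$$

Such a mapping is 1-Lipschitz. We also put

$$D(t,s)=\varphi(t)-\varphi(s)-(t-s)\,js,\qquad q(s,t)=(s-t)^2(|s|+|t|)^{p-2},$$

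with $q(0,0)=0$, and $\mathcal E(x,y)=\int q(x,y)$.

**Lemma 2.1.** *We have*

$$|js-jt|\asymp|s-t|(|s|+|t|)^{p-2},\qquad D(t,s)\asymp q(s,t),$$

$$q(s,s+v)\asymp v^2(|s|+|v|)^{p-2}\le|v|^p,\qquad q(s_0,s_n)\le Cn\sum_{i<n}q(s_i,s_{i+1}).$$

*The expression $v^2(|s|+|v|)^{p-2}$ increases with $|v|$ and decreases with $|s|$.*

**Proof.** For $-1<r<0$ and $\theta\in[0,1]$, the function $|s+\theta(t-s)|^r$ is at least $(|s|+|t|)^r$, and its integral in $\theta$ is at most $C_r(|s|+|t|)^r$. Taylor's formula therefore gives the first line. It also gives $q(s,t)\asymp(|s|^{p/2}\operatorname{sgn}s-|t|^{p/2}\operatorname{sgn}t)^2$, so the chain inequality follows from Cauchy–Schwarz. The other assertions are immediate. ∎

Define

$$g_\lambda(x)=\int(\lambda Ax)^2\,(|x|+\lambda|Ax|)^{p-2}.$$

This quantity increases with $\lambda$. By Lemma 2.1,

$$\Psi(x-\lambda Ax+r)\le\Psi(x)-\lambda\langle Ax,jx\rangle+\langle r,jx\rangle+Cg_\lambda(x)+C\|r\|^p. \tag{5}$$

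The next lemma is a form of Hölder's inequality.

**Lemma 2.2.** *If $\nu>p$, $g\ge0$, $g\neq0$, and $f=0$ where $g=0$, then $\int|f|^\nu g^{p-\nu}\ge\|f\|^\nu\|g\|^{p-\nu}$.*

**Lemma 2.3.** [13, 14] *Let $A:E\to E$ be Lipschitz and accretive, and suppose that it has a zero.*

*(a) If $x_n\rightharpoonup z$ and $Ax_n\to0$, then $Az=0$.*

*(b) For $u\in E$ and $t>0$, there is a unique $z_t$ with $Az_t=t(u-z_t)$. As $t\to0$, it converges strongly to $Qu$, where $Q$ is the sunny nonexpansive retraction onto $A^{-1}0$.*

Part (a) is Browder's demiclosedness principle applied to $(I+A)^{-1}$.

For fixed $s$, the map $w\mapsto\frac12(j(s+w)-j(s-w))$ is an odd increasing bijection of $\mathbb R$. We may therefore define continuous functions $w=w(s,T)$ and $M=M(s,T)$ by

$$j(s+w)=M+T,\qquad j(s-w)=M-T.$$

Lemma 2.1 gives $|T|\asymp|w|(|s|+|w|)^{p-2}$. Hence

$$|w|\le C\big(|s|+|T|^{1/(p-1)}\big),\qquad\text{and}\qquad |T|\ge c|s|^{p-1}\ \text{ if }|w|\ge|s|/2. \tag{6}$$

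**Lemma 2.4.** *Let $|T|,|T'|\le\Theta$. Then*

$$|w(s,T)-w(s,T')|\le C|T-T'|\big(|s|+\Theta^{1/(p-1)}\big)^{2-p},$$

$$|M(s,T)-M(s,T')|\le\min\big\{|s|^{p-1},\ |T-T'|,\ C|T-T'|\,\Theta|s|^{1-p}\big\}.$$

**Proof.** Put $r_\pm=|s\pm w|^{p-2}$. Then $dT/dw=\frac{p-1}2(r_++r_-)\ge(p-1)(|s|+|w|)^{p-2}$. Together with (6), this proves the first estimate.

Next, $dM/dT=(r_+-r_-)/(r_++r_-)$ has modulus at most 1. If $|w|\le|s|/2$, its modulus is at most $C|w|/|s|\le C|T||s|^{1-p}$. By (6), the bound $C|T||s|^{1-p}$ also holds when $|w|\ge|s|/2$. Finally, for $s,w\ge0$ the function $M$ is nonnegative and decreases with $w$. By symmetry, $M$ always lies between $0$ and $js$. ∎

For $0<k\le1$, put $W(s,w)=\frac12(\varphi(s+w)+\varphi(s-w))$ and

$$F_k(s,s')=\min_{w,w'}\big\{W(s,w)+W(s',w')+k\varphi(s'-s-w-w')\big\}.$$

The function $F_k$ is convex, and the minimizer is unique. At the minimizer, write $e^*=s'-s-w-w'$ and $T^*=k\,je^*$. The optimality conditions are $w=w(s,T^*)$ and $w'=w(s',T^*)$. Thus $w,w',e^*$ have the same sign, and $|e^*|\le|s'-s|$.

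**Lemma 2.5.** *We have $k|e^*|^p\le Cq(s,s')$. The function $F_k$ is differentiable, with*

$$\nabla F_k(s,s')=\big(M(s,T^*)-T^*,\ M(s',T^*)+T^*\big),$$

*and, uniformly in $k$,*

$$F_k(s+v,s'+v')\le F_k(s,s')+\nabla F_k(s,s')\cdot(v,v')+Cq(s,s+v)+Cq(s',s'+v'). \tag{7}$$

**Proof.** Since $W(s,w)\ge\varphi(s)$, the competitor $w=s'-s$, $w'=0$ gives

$$k\varphi(e^*)\le W(s,s'-s)-\varphi(s)\le Cq(s,s').$$

To prove (7), we build a competitor at $(s+v,s'+v')$ from the minimizer at $(s,s')$. The five arguments of $\varphi$ are $s\pm w$, $s'\pm w'$ and $e^*$.

If $|s-w|\ge|s|/2$, replace $w$ by $w-v$. Then only $s-w$ changes, by $2v$. Otherwise replace $w$ by $w+v$. Then $s+w$ and $e^*$ change, by $\pm2v$. In this second case $|s+w|\ge|s|$, and $|e^*|\ge c|s|$ by (6). Treat $s'$ in the same way, with $-w'$ in place of $w$.

Expand the five terms. By optimality, their linear parts add up to the stated linear term. By Lemma 2.1, their remainders satisfy the stated bound. That bound is $o(|v|+|v'|)$, so convexity also gives differentiability. ∎

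In particular, $|\nabla F_k(s,s')|\le C(|s|+|s'|)^{p-1}$. Put

$$\mathcal L_k(x,x')=\int\nabla F_k(x,x')\cdot(Ax,Ax').$$

The next lemma is the main estimate. It bounds the *absolute value* of the pointwise product $(Ax'-Ax)(jx'-jx)$.

**Lemma 2.6.** *Let $A:E\to E$ satisfy (4) and $A0=0$. Let $\lambda>0$ be sufficiently small, depending only on $p$. Let $h\ge\lambda/2$ and $\sigma\in\{1,\frac12,\frac14,\dots\}$, and put $\epsilon=\lambda^{(p-1)/32}$ and $k=\epsilon\sigma^{2-p}$. For $x,x'\in E$, put*

$$m=|x|+|x'|,\qquad B=\{\sigma m/2<|x'-x|\le\sigma m\}.$$

*Then*

$$\int_B|Ax'-Ax|\,|jx'-jx|\le C\lambda^\gamma\Big(\frac h\lambda\mathcal L_k(x,x')+\frac{\mathcal E(x,x')}h+\frac h{\lambda^2}\big(g_\lambda(x)+g_\lambda(x')\big)\Big).$$

**Proof. Step 1.** We derive an inequality valid for every $T\in L^{p'}$.

Put $y=\frac12(x+w(x,T))$ and $y'=\frac12(x'-w(x',T))$. Put $e=2(y'-y)$ and $b=2(Ay'-Ay)$. Accretivity for the pairs $(y,0)$ and $(x,y)$ gives

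$$\langle Ay,M(x,T)+T\rangle+\langle Ax-Ay,M(x,T)-T\rangle\ge0.$$

Adding the corresponding inequality for $x'$ and $y'$, we obtain

$$\mathcal L(T):=\langle Ax,M(x,T)\rangle+\langle Ax',M(x',T)\rangle+\langle Ax'-Ax,T\rangle\ge\langle b,T\rangle.$$

By (4), $\langle b,je\rangle\ge\|b\|^2\|e\|^{p-2}$, and $b=0$ if $e=0$. Write $T=k\,je+(T-k\,je)$ and minimize over $\|b\|$. This yields

$$\mathcal L(T)\ge-\frac1{4k}\|T-k\,je\|_{p'}^2\,\|e\|^{2-p}. \tag{8}$$

Taking $T=T^*$ shows that $\mathcal L_k(x,x')=\mathcal L(T^*)\ge0$.

**Step 2.** We perturb $T^*$ on $B$.

If $\lambda\sigma/h\le\epsilon^2$, put $\tau=\lambda/(\epsilon h)$. Otherwise put $\tau=\lambda/(\epsilon^3h)$. Then $\tau\le2\epsilon^{-3}$, and either $\tau\sigma\le\epsilon$ or $\tau\sigma>1/\epsilon$. Take

$$T=T^*-\tau\sigma m^{p-1}\operatorname{sgn}(Ax'-Ax)\,1_B.$$

On $B$ we have $|T^*|\le k|x'-x|^{p-1}\le\epsilon\sigma m^{p-1}$. Lemma 2.4 gives $|w(x,T^*)|+|w(x',T^*)|\le C\epsilon\sigma m$ there. Hence $|e^*|\ge\sigma m/4$ on $B$ when $\lambda$ is small. Put $K=\epsilon^{-3/(p-1)}$. Lemmas 2.4 and 2.1 give

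$$|e-e^*|\le CK\tau\sigma m1_B,\qquad |T-k\,je|\le|T-T^*|+k|je-je^*|\le CK\tau\sigma m^{p-1}1_B.$$

Write $\mathcal E=\mathcal E(x,x')$. We have $\int_Bm^p\le4\sigma^{-2}\mathcal E$, and $k\|e^*\|^p\le C\mathcal E$ by Lemma 2.5. Therefore

$$\|T-k\,je\|_{p'}\le CK\tau\sigma^{1-2/p'}\mathcal E^{1/p'},\qquad \|e\|\le CK\epsilon^{-3}\sigma^{1-2/p}\mathcal E^{1/p}.$$

When these bounds are inserted in (8), the powers of $\sigma$ cancel. Since $K^3\epsilon^{-7}\le\epsilon^{-16/(p-1)}=\lambda^{-1/2}$, we get

$$\mathcal L(T)\ge-CK^3\epsilon^{-4}\tau^2\mathcal E\ge-C\tau\lambda^{1/2}\mathcal E/h. \tag{9}$$

**Step 3.** We estimate the change in $M$.

Fix a point of $B$. Write $s$ and $a$ for the values of $x$ and $Ax$ there, and put

$$\Delta=|M(s,T)-M(s,T^*)|,\qquad \varrho=|s|+\lambda|a|,\qquad Z=ha^2\varrho^{p-2}+\sigma^2m^p/h.$$

We claim that

$$|a|\Delta\le C\epsilon^{(2-p)/4}\tau Z=C\lambda^\gamma\tau Z. \tag{10}$$

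We use two elementary bounds.

(i) By the arithmetic-geometric mean inequality, $|a|\sigma m^{p-1}\le(\varrho/m)^{1-p/2}Z$.

(ii) If $\lambda|a|>|s|$, then $\varrho\le2\lambda|a|$, so $|a|m^{p-1}\le2(\lambda/h)(m/\varrho)^{p-1}Z$.

Using (i) for $\varrho\le2m$ and (ii) otherwise, we always have $|a|\sigma m^{p-1}\le CZ$.

If $\tau\sigma>1/\epsilon$, Lemma 2.4 gives $\Delta\le m^{p-1}\le\epsilon\tau\sigma m^{p-1}$. If $\tau\sigma\le\epsilon$ and $|s|\ge\sqrt\epsilon\,m$, the same lemma with $\Theta=2\epsilon m^{p-1}$ gives $\Delta\le C\sqrt\epsilon\,\tau\sigma m^{p-1}$. In both cases (10) follows.

In the remaining case, $\tau\sigma\le\epsilon$ and $|s|<\sqrt\epsilon\,m$. Then $|x'-x|>m/2$, so $\sigma=1$ and $\lambda/h\le\epsilon^2$. Also $\Delta\le\tau m^{p-1}$. Now (10) follows from (i) if $\varrho\le2\sqrt\epsilon\,m$, and from (ii) otherwise.

**Step 4.** We combine the estimates.

The bound (10) also holds for $x'$, with a corresponding function $Z'$. By the definitions of $\mathcal L$ and $T$,

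$$\tau\int_B|Ax'-Ax|\,\sigma m^{p-1}\le\mathcal L(T^*)-\mathcal L(T)+C\lambda^\gamma\tau\int_B(Z+Z').$$

Here $\int_BZ\le h\lambda^{-2}g_\lambda(x)+4\mathcal E/h$, and similarly for $Z'$. Moreover $1/\tau\le\epsilon h/\lambda\le\lambda^\gamma h/\lambda$, and $|jx'-jx|\le C\sigma m^{p-1}$ on $B$. Dividing by $\tau$ and applying (9) proves the lemma. ∎

## 3. Main results

We first bound the sum of the errors in (5).

**Theorem 3.1.** *Let $A:E\to E$ satisfy (4) and $A0=0$. Let $N\ge1$, and suppose that $x_{n+1}=x_n-\lambda_nAx_n+r_n$ for $0\le n<N$. Assume the following conditions:*

*(C1) $\lambda/2\le\lambda_n\le\lambda$ and $\|x_n\|\le R$ for $0\le n<N$;*

*(C2) $\|r_n\|\le\lambda R$ for $0\le n<N$, and $\sum_{n<N}\|r_n\|\le R$;*

*(C3) $\lambda^\gamma\log^2(2N)\le c_0$, where $c_0=c_0(p)>0$ is sufficiently small.*

*Then*

$$\sum_{n<N}g_\lambda(x_n)\le C\lambda^\gamma\log^2(2N)\,R^p.$$

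**Proof.** Denote the sum by $\Gamma$, and put $\Gamma'=\Gamma+R^p$.

For integers $n\notin[0,N)$, set $x_n=0$ and $\lambda_n=\lambda$, and define $r_n$ by the recursion for all $n\in\mathbb Z$. Only $r_{-1}$ and $r_{N-1}$ acquire new nonzero values, and $\sum_{\mathbb Z}\|r_n\|\le4R$. Let $t_0=0$ and $t_{n+1}=t_n+\lambda_n$. For $t_n\le t<t_{n+1}$, put

$$X(t)=x_n,\qquad a(t)=Ax_n,\qquad \widetilde X(t)=x_n-(t-t_n)Ax_n.$$

Integrals in $t$ are over $\mathbb R$. Note that $\int g_\lambda(X(t))\,dt\le\lambda\Gamma$. In Steps 1–3 we fix $h\ge\lambda/2$.

**Step 1.** We show that

$$\int\mathcal E(X(t),X(t+h))\,dt\le Ch^2\Gamma'/\lambda. \tag{11}$$

By Lemma 2.1, $\mathcal E(x_n,x_{n+1})\le Cg_\lambda(x_n)+C\|r_n\|^p$, so $\sum_n\mathcal E(x_n,x_{n+1})\le C\Gamma'$. The interval $(t,t+h]$ contains at most $4h/\lambda$ points $t_n$. Each $t_n$ lies in that interval for a set of $t$ of measure $h$. The chain inequality of Lemma 2.1 now gives (11).

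**Step 2.** We show that, for $0<k\le1$,

$$\int\mathcal L_k(X(t),X(t+h))\,dt\le C\Gamma'. \tag{12}$$

Put $\Phi(x,x')=\int F_k(x,x')$. Let boldface denote the pair of values at $t$ and $t+h$, and put $\psi(t)=\Phi(\widetilde{\mathbf X})$. This function has compact support and is piecewise absolutely continuous. Its jumps total at most $CR^{p-1}\sum\|r_n\|\le CR^p$. Using convexity twice, and then (7), we get almost everywhere

$$\begin{aligned}\lambda\psi'(t)&\le\Phi(\widetilde{\mathbf X}-\lambda\mathbf a)-\Phi(\widetilde{\mathbf X})\\&\le\Phi(\widetilde{\mathbf X}-\lambda\mathbf a)-\Phi(\mathbf X)-\langle\widetilde{\mathbf X}-\mathbf X,\nabla\Phi(\mathbf X)\rangle\\&\le-\lambda\mathcal L_k(\mathbf X)+Cg_\lambda(X(t))+Cg_\lambda(X(t+h)).\end{aligned}$$

Integration proves (12).

**Step 3.** Put $L=\lceil\log_2N\rceil+1$ and

$$V(h)=\frac1h\int\Big(\int|a(t+h)-a(t)|\,|jX(t+h)-jX(t)|\Big)dt.$$

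We show that

$$\lambda V(h)\le CL\lambda^\gamma\Gamma'. \tag{13}$$

By (C3), Lemma 2.6 applies to $x=X(t)$ and $x'=X(t+h)$. Use it with $\sigma=1,\frac12,\dots,2^{1-L}$. By (11) and (12), each $\sigma$ contributes at most $C\lambda^{\gamma-1}\Gamma'$ to $V(h)$.

At the remaining points, $|x'-x|\le m/N$, so $|jx'-jx|\le Cm^{p-1}/N$. The integrand vanishes outside a set of times of measure $2N\lambda$. These points therefore contribute at most $CR^p$. This proves (13).

**Step 4.** We coarsen the Riemann sums

$$G(h)=-\frac1h\int\langle a(t),jX(t+h)-jX(t)\rangle\,dt.$$

Write $a_i=a(t+ih)$ and $j_i=jX(t+ih)$. By translation in $t$,

$$G(h)-G(2h)=-\frac1{2h}\int\langle a_1-a_0,j_2-j_1\rangle\,dt.$$

At each point, either $|j_1-j_0|\ge\frac12|j_2-j_1|$ or $|j_2-j_0|\ge\frac12|j_2-j_1|$. In the second case, use $|a_1-a_0|\le|a_2-a_1|+|a_2-a_0|$. In both cases,

$$|a_1-a_0|\,|j_2-j_1|\le2\sum_{0\le i<l\le2}|a_l-a_i|\,|j_l-j_i|.$$

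Thus $|G(h)-G(2h)|\le C(V(h)+V(2h))$. Also $|G(2^L\lambda)|\le2R^p$, because $a$ is supported in an interval of length $N\lambda$. Summing (13) over the dyadic scales gives

$$\lambda G(\lambda/2)\le CL^2\lambda^\gamma\Gamma'. \tag{14}$$

**Step 5.** We compare $G(\lambda/2)$ with $\Gamma$.

By (C1),

$$G(\lambda/2)=-\sum_{n=0}^{N-1}\langle Ax_n,jx_{n+1}-jx_n\rangle.$$

For real $s,v,r$ we have

$$v\big(j(s+v+r)-js\big)\ge cv^2(|s|+|v|)^{p-2}-C|r|^p.$$

Indeed, this follows from Lemma 2.1 if $|r|\le|v|/2$, and otherwise both terms involving $v$ are $O(|r|^p)$.

Apply this with $v=-\lambda_nAx_n$ for $0\le n\le N-2$. By (C2), the corresponding terms $\|r_n\|^p$ sum to at most $\lambda^{p-1}R^p$. For $n=N-1$, the term in $G(\lambda/2)$ is nonnegative because $x_N=0$, and $g_\lambda(x_{N-1})\le\lambda^pR^p$. Hence, by (14),

$$\Gamma\le C\lambda G(\lambda/2)+C\lambda^{p-1}R^p\le CL^2\lambda^\gamma(\Gamma+R^p).$$

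By (C3), the term containing $\Gamma$ on the right can be absorbed. ∎

**Theorem 3.2.** *Let $E=L^p(\mu)$, $1<p<2$, and let $A:E\to E$ be inverse-strongly accretive with a zero. Let $\{\lambda_n\}$ be positive and nonincreasing, with*

$$\lambda_n=O\big((\log n)^{-\beta}\big)\quad\text{for some}\quad\beta>\frac2\gamma=\frac{256}{(p-1)(2-p)}.$$

*(a) If $\sum\lambda_n=\infty$, every sequence (2) converges weakly to a zero of $A$.*

*(b) If $\alpha_n\ge0$, $\alpha_n/\lambda_n\to0$ and $\sum\alpha_n=\infty$, every sequence (3) converges strongly to $Qu$.*

**Proof.** We may assume (4). By translation, we may take any chosen zero of $A$ as the origin.

**Step 1.** We obtain a tail estimate.

The indices with $2^{-i-1}<\lambda_n\le2^{-i}$ form an interval, whose length $N_i$ satisfies $\log(2+N_i)=O(2^{i/\beta})$. For large $i$, Theorem 3.1 applies on its subintervals and gives the factor $O(2^{-i(\gamma-2/\beta)})$. These factors are summable. Consequently there are numbers $\eta_m\to0$ such that, for large $m$ and all $m'>m$,

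$$\sum_{m\le n<m'}g_{\lambda_n}(x_n)\le\eta_mR^p \tag{15}$$

whenever $x_{n+1}=x_n-\lambda_nAx_n+r_n$, $\|x_n\|\le R$ and $\|r_n\|\le\lambda_nR$ on $[m,m')$, and $\sum_{m\le n<m'}\|r_n\|\le R$.

**Step 2.** We show that (2) is bounded and that its weak cluster points are zeros.

Take $R=\max_{m\le n\le m'}\|x_n\|$. By (5) and (15), $R^p\le\|x_m\|^p+C\eta_mR^p$. Fixing a large $m$ proves boundedness, and then (15) gives $\sum g_{\lambda_n}(x_n)<\infty$.

By (4) and (5), $\sum\lambda_n\|Ax_n\|^2<\infty$. Since $A$ is 1-Lipschitz, for large $n$ we have

$$\big|\|Ax_{n+1}\|^2-\|Ax_n\|^2\big|\le3\lambda_n\|Ax_n\|^2.$$

So $\|Ax_n\|$ converges, and its limit is $0$ because $\sum\lambda_n=\infty$. Lemma 2.3(a) now applies.

**Step 3.** We show that the weak cluster point is unique.

We adapt Reich's argument [5], with a Lyapunov function in place of nonexpansiveness. Suppose that $0$ and $z$ are weak cluster points. For $\theta,k\in(0,1)$, put

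$$U_k(s,\zeta)=\min_y\big\{\theta^{1-p}\varphi(y)+(1-\theta)^{1-p}\varphi(s-y)+k\varphi(y-\zeta)\big\}.$$

At the minimizer,

$$P:=(1-\theta)^{1-p}j(s-y)=\theta^{1-p}jy+k\,j(y-\zeta).$$

Apply this pointwise with $s=x_n$ and $\zeta=z$. Since $A0=Az=0$, accretivity gives

$$\langle Ax_n,P\rangle=\langle Ax_n-Ay,P\rangle+\langle Ay,P\rangle\ge0.$$

When $s$ moves by $v$, keep $y$ fixed if $|s-y|\ge(1-\theta)|s|/4$, and move $y$ by $v$ otherwise. In the latter case $|y|\ge3|s|/4$, and the equation for $P$ gives $|y-\zeta|\ge c|s|$. As in Lemma 2.5, it follows that

$$\int U_k(x_{n+1},z)\le\int U_k(x_n,z)+C_\theta\,g_{\lambda_n}(x_n).$$

Hence $\lim_n\int U_k(x_n,z)$ exists.

The first two terms defining $U_k$ have minimum $\varphi(s)$, attained only at $y=\theta s$. Thus $(U_k(s,\zeta)-\varphi(s))/k$ increases to $\varphi(\theta s-\zeta)$ as $k\downarrow0$. By Dini's theorem and homogeneity, the error is $o(1)(|s|+|\zeta|)^p$. Since $\lim\Psi(x_n)$ exists by (5), so does $\lim\Psi(\theta x_n-z)$. Finally,

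$$\Psi(\theta x_n-z)=\Psi(z)-\theta\langle x_n,jz\rangle+O(\theta^p)$$

uniformly in $n$. Letting $\theta\to0$ shows that $\lim\langle x_n,jz\rangle$ exists. The two cluster points give $0=\|z\|^p$. This proves (a).

**Step 4.** We show that (3) is bounded.

Take $Qu=0$ and $r_n=\alpha_n(u-x_n)$. For $\alpha_n>0$ put

$$b_n=\langle u,jx_n\rangle-\frac{\lambda_n}{\alpha_n}\langle Ax_n,jx_n\rangle,$$

and put $b_n=0$ otherwise. By (5) and the convexity of $\Psi$,

$$\Psi(x_{n+1})\le(1-\alpha_n)\Psi(x_n)+\alpha_n\min\{\Psi(u),b_n\}+Cg_{\lambda_n}(x_n)+C\|r_n\|^p. \tag{16}$$

Divide the large indices into consecutive blocks $[m,m')$ on which $\frac14\le\sum\alpha_n\le\frac12$. On a block, take $R=\|u\|+\max_{m\le n\le m'}\|x_n\|$. By (15) and $\alpha_n\to0$, the last two terms of (16) sum to $o(1)R^p$ on the block. Therefore, for large $m$,

$$R^p\le C\big(\Psi(x_m)+\Psi(u)\big),\qquad \Psi(x_{m'})\le e^{-1/4}\Psi(x_m)+\Psi(u)+o(1)R^p.$$

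These two inequalities prove boundedness.

**Step 5.** We show that $x_n\to0$.

Along any subsequence with $b_n>0$, we have $\langle Ax_n,jx_n\rangle\to0$, and hence $Ax_n\to0$ by (4). With $z_t$ as in Lemma 2.3(b), accretivity gives

$$t\langle u-z_t,j(x_n-z_t)\rangle\le\langle Ax_n,j(x_n-z_t)\rangle\to0.$$

Now $z_t\to0$, and $j$ is uniformly continuous on bounded sets. So $\limsup\langle u,jx_n\rangle\le0$ along that subsequence. Thus $\limsup b_n\le0$.

By (16), $\Psi(x_{m'})\le e^{-1/4}\Psi(x_m)+o(1)$, and $\Psi(x_n)\le\Psi(x_m)+o(1)$ inside each block. This proves (b). ∎

We now show that logarithmic decay cannot be dispensed with. In the construction, a small part of the mass travels around a cycle, where the forward steps increase it. The gains from cycles of different lengths multiply.

**Theorem 3.3.** *Let $E=\ell_p$ or $L^p[0,1]$, $1<p<2$, and let $\kappa>2/(2-p)$. There are a positively homogeneous mapping $A:E\to E$ satisfying (4), a point $u\ge0$, and $c>0$ with the following properties. The mapping $I-\lambda A$ preserves order for $0\le\lambda\le2$. If $n\ge1$, $0<a\le1$ and $\lambda_0,\dots,\lambda_{n-1}\in[a,2]$, then the sequence (2) with $x_0=u$ satisfies*

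$$\|x_n\|\ge\frac{c\,n^{ca^\kappa}}{\log^2(2n/a)}. \tag{17}$$

**Proof.** It suffices to treat $\ell_p$. A mapping satisfying (4) on $\ell_p$ acts pointwise on $L^p([0,1];\ell_p)\cong L^p[0,1]$, and it satisfies (4) there by Lemma 2.2. Fix $\nu\in(p,2)$ with $\nu/(\nu-p)<\kappa$. Constants may now also depend on $\nu$ and $\kappa$.

**Step 1.** We define the mapping.

For $k\ge2$, put $\epsilon_k=2^{-k}$ and $Z_k=\mathbb Z/2^k\mathbb Z$. Let $\Omega$ be the countable set of sequences $\omega=(\omega_k)_{k\ge2}$ with $\omega_k\in Z_k\cup\{*\}$ for which $\mathcal I(\omega)=\{k:\omega_k\ne*\}$ is finite. We work in $\ell_p(\Omega)$.

Put $\epsilon(\omega)=\sum_{k\in\mathcal I(\omega)}\epsilon_k$. Put $(Sx)(\omega)=x(\omega+1)$, where 1 is added in every coordinate and $*+1=*$. If $\omega_k=*$, let $x^{k,\omega}\in\ell_p(Z_k)$ list the values of $x$ obtained by replacing $\omega_k$ with the elements of $Z_k$.

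For $r\ge0$, put $H_r(s,t)=r^{p-1}s-r^pt/p'$. Then

$$\varphi(s)-H_r(s,t)\,jt=D(s,rt). \tag{18}$$

For $s\ge0$ and $t>0$, the maximum of $H_r(s,t)$ is attained at $r=s/t$ and equals $tr^p/p$. Define

$$(A_0x)(\omega)=\frac{x(\omega)}p-\max_{|\log r|\le\epsilon(\omega)}H_r\big(Sx(\omega),x(\omega)\big),$$

$$(A_kx)(\omega)=\begin{cases}x(\omega)/p,&\omega_k\ne*,\\[2pt]-\max\limits_{0\le r\le1}\big\{H_r\big(\|(x^{k,\omega})^+\|,x(\omega)\big)-r^\nu x(\omega)\big\},&\omega_k=*.\end{cases}$$

These mappings are positively homogeneous and uniformly Lipschitz. Put $\mathcal A=A_0+\sum_{k\ge2}\epsilon_k^2A_k$. For every choice of the parameters $r$, the total coefficient of $x(\omega)$ in $(\mathcal Ax)(\omega)$ is at most 3, and the dependence on the other coordinates is nonincreasing. So $I-\tau\mathcal A$ preserves order for $0\le\tau\le1/3$.

**Step 2.** We show that $\mathcal A$ is inverse-strongly accretive.

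By homogeneity, we may assume that $v=x-y$ has norm 1. Put

$$P_k=\langle A_kx-A_ky,jv\rangle,\qquad P=P_0+\sum_{k\ge2}\epsilon_k^2P_k,\qquad v_k=\|v1_{\{\omega_k\ne*\}}\|\le1.$$

We must prove that $P\ge0$ and $\|\mathcal Ax-\mathcal Ay\|\le C\sqrt P$.

By the intermediate value theorem, a difference of two maxima above equals the difference of the two expressions at some common admissible $r=r(\omega)$. For $A_0$, this gives

$$A_0x-A_0y=-r^{p-1}(Sv-rv)+(1-r^p)v/p.$$

By (18) and Lemma 2.2, $P_0=\sum_\omega D(Sv,rv)\ge c\|Sv-rv\|^2$. Since $|1-r^p|\le C\epsilon(\omega)$,

$$\|A_0x-A_0y\|\le C\sqrt{P_0}+C\sum_{k\ge2}\epsilon_kv_k. \tag{19}$$

For $k\ge2$, write $b=\|v^{k,\omega}\|$. By (18),

$$P_k\ge\sum_{\omega_k=*}\big(D(b,r|v|)+r^\nu|v|^p\big).$$

Each summand is at least $cb^\nu(b^p+|v|^p)^{1-\nu/p}$: use its first term if $b\ge2r|v|$, and its second otherwise. Lemma 2.2 therefore gives $P_k\ge cv_k^\nu\ge cv_k^2$. Since $r^\nu\ge r^2$, it also gives $P_k\ge\|rv1_{\{\omega_k=*\}}\|^2$. Hence

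$$\|A_kx-A_ky\|\le2v_k+2\|rv1_{\{\omega_k=*\}}\|\le C\sqrt{P_k},$$

and so $\sum\epsilon_k^2\|A_kx-A_ky\|\le C\sqrt P$.

Finally, $\epsilon_k^2v_k^\nu\le CP$ implies

$$\epsilon_kv_k\le\min\{\epsilon_k,\ CP^{1/\nu}\epsilon_k^{1-2/\nu}\}.$$

Sum the first bound over $\epsilon_k\le\sqrt P$, and the second over $\epsilon_k>\sqrt P$. Since $\nu<2$, both geometric sums are $O(\sqrt P)$. With (19), this proves the assertion.

We take $A$ to be a small positive multiple of $\mathcal A$, with factor at most $1/6$, so that (4) holds. It remains to prove (17) for $\mathcal A$, with steps $\tau_i\in[a,1/3]$.

**Step 3.** We obtain a gain on one cycle.

Fix $k$. Write $\epsilon=\epsilon_k$ and $\theta_n=\epsilon^2\sum_{i<n}\tau_i$. On $Z_k$, define

$$\zeta_0(\xi)^p=\epsilon\big(1+\tfrac18\cos2\pi\epsilon\xi\big),\qquad \zeta_{n+1}=\zeta_n+\tau_n\Big(\max_{|\log r|\le\epsilon}H_r(S\zeta_n,\zeta_n)-\zeta_n/p\Big).$$

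The recursion preserves order, is positively homogeneous, commutes with $S$, and fixes positive constants. Hence the bounds

$$\tfrac78\epsilon\le\zeta_n^p\le\tfrac98\epsilon,\qquad |\log(S\zeta_n/\zeta_n)|\le\epsilon,$$

which hold for $n=0$, hold for every $n$. Put $m_n=\zeta_n^p$ and $f_n=Sm_n/m_n-1$. Then $|f_n|\le3\epsilon$ and $\zeta_{n+1}=\zeta_n(1+\tau_nf_n/p)$. Consequently

$$m_{n+1}=m_n+\tau_n(Sm_n-m_n)+d_n,\qquad d_n\ge c\tau_n^2m_nf_n^2.$$

The total mass $\Sigma_n=\sum_\xi m_n(\xi)$ is nondecreasing, with $\Sigma_0=1$ and $\Sigma_n\le9/8$. Let $\widehat m_n=\sum_\xi m_n(\xi)e^{2\pi\mathrm i\epsilon\xi}$, so that $\widehat m_0=1/16$. Cauchy–Schwarz gives

$$\Sigma_{n+1}-\Sigma_n\ge c\tau_n^2\Big(\sum_\xi|Sm_n-m_n|\Big)^2\ge ca(\theta_{n+1}-\theta_n)|\widehat m_n|^2.$$

Since $|1-\tau+\tau e^{-2\pi\mathrm i\epsilon}|\ge1-2\pi^2\tau\epsilon^2$, we also have

$$|\widehat m_n|\ge\tfrac1{16}-23\theta_n-(\Sigma_n-1).$$

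Let $n_0$ be the first index with $\theta_{n_0}>1/2000$. Either $\Sigma_{n_0}-1>1/64$, or $|\widehat m_n|\ge1/32$ for all $n<n_0$. In both cases,

$$\Sigma_{n_0}\ge1+c_1a \tag{20}$$

with a constant $c_1\in(0,1]$ that is independent of $k$.

**Step 4.** We store the gain at the point $*$.

Let $0<\rho\le1/2$, $\delta=c_1a/16$ and $\chi_n=\exp(-(1+\delta)\theta_n)$. Define $y_n^{(k)}$ on $Z_k\cup\{*\}$ to be $z_n=\rho\chi_n^{1/p}\zeta_n$ on $Z_k$ and $w_n$ at $*$, where

$$w_0=1,\qquad w_{n+1}=w_n\big(1+(1-\delta)\tau_n\epsilon^2r_n^p/p\big),\qquad r_n=\|z_n\|/w_n\le2\rho.$$

We have $w_{n+1}^p\ge w_n^p+(1-\delta)\tau_n\epsilon^2\|z_n\|^p$ and $\chi_n-\chi_{n+1}\le(1+\delta)\tau_n\epsilon^2\chi_n$. Summation by parts gives

$$\|y_n^{(k)}\|^p\ge1+(1-2\delta)\rho^p\Big(1+\sum_{i<n}\chi_{i+1}(\Sigma_{i+1}-\Sigma_i)\Big).$$

Now $\chi_{n_0}\ge1/2$ and $\|y_0^{(k)}\|^p=1+\rho^p$. So (20) yields

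$$\|y_n^{(k)}\|^p\ge(1+c_1a\rho^p/8)\,\|y_0^{(k)}\|^p\qquad\text{if }\theta_n\ge1. \tag{21}$$

**Step 5.** We multiply the gains.

For integers $d\ge2$ and $l\ge0$, put $\eta=2^{-d}$, $\rho=\frac12\eta^{1/(\nu-p)}$ and $\Lambda=\{d,2d,\dots,ld\}$. Define

$$Y_n(\omega)=\prod_{k\in\Lambda}y_n^{(k)}(\omega_k)\quad\text{if }\mathcal I(\omega)\subset\Lambda,$$

and $Y_n(\omega)=0$ otherwise. We claim that, for a small constant $c_2\in(0,1]$,

$$Y_{n+1}\le(I-\tau_n\mathcal A)Y_n\qquad\text{if }\eta\le c_2a. \tag{22}$$

The right side is nonnegative, so we may assume $\mathcal I=\mathcal I(\omega)\subset\Lambda$. Write $f^{(k)}=f_n(\omega_k)$ and $r^{(k)}=r_n$ for the quantities belonging to the $k$-th factor. Put

$$f=\sum_{k\in\mathcal I}f^{(k)},\qquad U=\sum_{k\in\mathcal I}\epsilon_k^2,\qquad V=\sum_{k\in\Lambda\setminus\mathcal I}\epsilon_k^2(r^{(k)})^p.$$

The numbers $\sum|f^{(k)}|$, $U$ and $V$ are $O(\eta)$. The spacing of $\Lambda$ gives $\sum_{k<k'}|f^{(k)}f^{(k')}|\le18\eta U$. Thus, for $0\le t\le1$,

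$$\prod_{k\in\mathcal I}(1+tf^{(k)})=1+tf+O(t\eta U).$$

In $A_0$, choose $r=SY_n/Y_n$, which is admissible by Step 3. In $A_k$, choose $r=r^{(k)}$ for $k\in\Lambda\setminus\mathcal I$, and $r=0$ for $k\notin\Lambda$. Since $(r^{(k)})^\nu\le\eta(r^{(k)})^p$, we obtain

$$\frac{(I-\tau_n\mathcal A)Y_n}{Y_n}\ge1+\frac{\tau_n}p\big(f-U+V-C\eta(U+V)\big).$$

On the other hand, multiplying the recursions for the factors gives

$$\frac{Y_{n+1}}{Y_n}\le1+\frac{\tau_n}p\big(f-(1+\delta)U+(1-\delta)V+C\eta(U+V)\big).$$

So (22) holds when $2C\eta\le\delta$.

**Step 6.** We choose the initial point.

The vector $Y_0=Y_0^{d,l}$ depends only on $d$ and $l$. Put

$$u=\sum_{d\ge2}\sum_{l\ge0}\frac{Y_0^{d,l}}{d^2(l+1)^2\|Y_0^{d,l}\|}.$$

Given $a$ and $n$, take the least $d\ge2$ with $2^{-d}\le c_2a$. Take the largest $l$ with $4^{ld}\le an$, or $l=0$ if $an<1$. Then (21) applies to every $k\in\Lambda$. By (22), order preservation and homogeneity,

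$$\|x_n\|\ge\frac{(1+c_1a\rho^p/8)^{l/p}}{d^2(l+1)^2}.$$

Here $a\rho^p\ge ca^{\nu/(\nu-p)}$, $d\le C\log(1/a)$, $l\ge d^{-1}\log_4n-2$, and $d(l+1)\le C\log(2n/a)$. Since $\nu/(\nu-p)<\kappa$, this gives (17). ∎

For a constant step $\lambda$, let $N(\lambda)$ be the supremum of the integers $N$ with the following property: $\|x_n-z\|\le2\|x_0-z\|$ for all $n\le N$, for every $A:E\to E$ satisfying (4), every zero $z$ of $A$, and every sequence (2).

**Corollary 3.4.** *Let $E=\ell_p$ or $L^p[0,1]$, $1<p<2$.*

*(a) Let $0\le\beta<1-p/2$, and put*

$$\lambda_n=(\log(n+3))^{-\beta},\qquad \alpha_n=\frac1{(n+3)\log(n+3)}.$$

*There are $A:E\to E$ satisfying (4) with $A0=0$, and a point $x_0=u$, such that $\|x_n\|\to\infty$ for both (2) and (3).*

*(b) For every $\kappa>2/(2-p)$ and all sufficiently small $\lambda$,*

$$\exp(c\lambda^{-\gamma/2})\le N(\lambda)\le\exp(\lambda^{-\kappa}).$$

**Proof.** (a) Apply Theorem 3.3 with $\beta\kappa<1$ and $a=\lambda_n$. For (2), it gives $\|x_n\|\ge\exp(c(\log n)^{1-\beta\kappa})$ for large $n$.

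Write (3) as $x_{n+1}=\alpha_nu+(1-\alpha_n)(I-\lambda_n'A)x_n$, where $\lambda_n'=\lambda_n/(1-\alpha_n)\in[\lambda_n,2]$. By order preservation and homogeneity, $x_n$ dominates the forward iterate with steps $\lambda_n'$, multiplied by $\prod_{i<n}(1-\alpha_i)\ge c/\log n$. Hence its norm also tends to infinity.

(b) Take $z=0$ and $R=\max_{n\le N}\|x_n\|$. If $\lambda^\gamma\log^2(2N)$ is small enough, then (5) and Theorem 3.1 give $R^p\le\|x_0\|^p+\frac12R^p$. This proves the lower bound. For the upper bound, apply (17) with an exponent $\kappa'\in(2/(2-p),\kappa)$, with $a=\lambda$, and with $n=\lfloor\exp(\lambda^{-\kappa})\rfloor$. ∎

**Remark 3.5.** It is essential that the same mapping is used at every step. On the plane $\ell_p^2$, for $0<\rho\le1$, let

$$A=\begin{pmatrix}\rho^p/p'+\rho^2&-\rho^{p-1}\\0&1/p\end{pmatrix},\qquad B=\begin{pmatrix}\rho^p/p+\rho^2&0\\-\rho&1/p'\end{pmatrix}.$$

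For a unit vector $x=(s,t)$,

$$\langle Ax,jx\rangle=D(t,\rho s)+\rho^2|s|^p,\qquad \langle Bx,jx\rangle=D(\rho s,t)+\rho^2|s|^p.$$

Both dominate $c((t-\rho s)^2+\rho^2s^2)$. So both matrices satisfy (1) with a constant independent of $\rho$. A direct computation gives

$$\det(A+B-\lambda AB)=-\frac{\lambda\rho^p}{pp'}+O(\rho^2).$$

Take $\rho=c\lambda^{1/(2-p)}$, with $c$ and $\lambda$ small. The trace of $A+B-\lambda AB$ is then close to 1, so $(I-\lambda A)(I-\lambda B)$ has an eigenvalue at least $1+c'\lambda^{2+p/(2-p)}$. Its doubling time is therefore polynomial in $1/\lambda$.

Now run the scheme of [1] on the whole plane, with both steps equal to $\lambda$, with the identity as its nonexpansive mapping, and with $u$ an eigenvector for this eigenvalue. The iterates are positive multiples of $u$, and they grow exponentially for every admissible choice of the remaining parameters. Thus [1, Theorem 3.1] does not hold for $q<2$.
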